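# Placing Sensors Is Easier than Learning the System: The Optimal Sample Complexity of Sensor Allocation with Limited Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for allocating sensors on an unknown linear system rest on identifying the system first. This paper asks whether that much data is needed. Consider a stable system with $r$ states that some $n$ sensors make observable with margin $\gamma$, measured by the distance to unobservability. We show that order $\min\{r,\sqrt{nr\log(e/\gamma)}\}/\gamma^2$ measurements of each coordinate suffice to find an observable allocation with at most $n$ sensors. Identifying the system to accuracy $\gamma$ takes order $r/\gamma^2$. The saving comes from a deterministic inequality that limits how many singular values of the Hautus pencil can be close to the margin. For $\gamma\le cr^{-4}$ we prove a lower bound that matches up to a constant factor. It includes the logarithm and the dependence on the number of sensors available during data collection, both with full actuation and without inputs.

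## I. Introduction

In a large dynamical system only a few state coordinates can be monitored, and they often have to be chosen before a model is available. Zhang, Cansever and Li [1] showed that this choice can be learned with very limited sensing. They record several trajectories, move the sensors between trajectories, estimate the state matrix $A\in\mathbb R^{r\times r}$, and allocate sensors on the estimate $\hat A$.

Their analysis makes $\|\hat A-A\|$ so small that no error of that size can change a rank decision. This has two costs. First, the required accuracy is set by the observability matrix, and it is exponentially small when few sensors suffice (Lemma 2). The second cost remains when that matrix is replaced by a better conditioned test. If an allocation is at distance $\gamma$ from unobservability, a worst-case perturbation argument needs $\|\hat A-A\|<\gamma$. This takes order $r/\gamma^2$ samples even with full-state measurements [2]. We therefore ask: *must a system be learned to the accuracy of its observability margin before its sensors can be placed?*

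The answer is no. For allocations with $n$ sensors, the dimension $r$ is replaced by
$$D_n(\gamma):=\min\Big\{r,\ \sqrt{nr\log(e/\gamma)}\Big\}.$$

*In stage one*, we estimate $A$ from partially measured trajectories and bound the error along prescribed directions. *In stage two*, we prove that order $r+D_n(\gamma)/\gamma^2$ samples determine the margins of all allocations with at most $n$ sensors to within $\gamma/4$. The term $r$ is dominated whenever one of these allocations has margin $\gamma$. With $n^*$ denoting the minimum number of sensors for observability, the guarantees compare as follows.

| Approach | Samples per coordinate | Sensors returned |
|---|---|---|
| Rank thresholding and greedy selection [1] | $\exp(\Omega(r/n^*))$ | $(1+\log r)n^*$ |
| Identification to accuracy $\gamma/4$, then search | $r/\gamma^2$ | $n$ |
| This paper | $D_n(\gamma)/\gamma^2$ | $n$ |

Finally, we show that the rate is optimal. Suppose $\bar n$ sensors are available during data collection, $n\le r/2$, and $\gamma\le cr^{-4}$. The minimax total number of time steps, over measurement schedules fixed in advance, is
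$$\Theta\Big(\frac r{\bar n}\cdot\frac{D_n(\gamma)}{\gamma^2}\Big)\ \text{ if }B=I,\qquad \Theta\Big(\frac{r^2}{\bar n^2}\cdot\frac{D_n(\gamma)}{\gamma^2}\Big)\ \text{ if }B=0\text{ and }\bar n\ge2.\tag{1}$$

These results concern data. Our second stage searches over sets of size at most $n$, so unlike the greedy method of [1] it takes polynomial time only for fixed $n$.

*Notations:* We write $[r]=\{1,\dots,r\}$, and $e_i$ for the standard basis vectors. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The adjoint and pseudoinverse of $M$ are $M^*$ and $M^\dagger$. Singular values $\sigma_i(M)$ are in decreasing order, and $\sigma_{\min}(M)=\min_{\|v\|=1}\|Mv\|$ may be zero. For $S\subseteq[r]$, the matrix $C_S$ has rows $e_i^\top$ with $i\in S$, and $J_S$ has columns $e_i$ with $i\notin S$. The letter $c$ denotes positive absolute constants. The letter $\kappa$ denotes constants that depend only on the noise and input variances and the parameters in Assumptions 1 and 2. Both may change between occurrences.

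### A. Related Work

**Sensor allocation algorithms.** For a known model, minimizing the number of sensors is NP-hard, and greedy selection attains the best possible approximation order [3]. The closest work to ours is [1], whose data model we adopt. It proves no lower bound. We know of no earlier minimax rate for this problem.

**Observability from data.** The distance to unobservability goes back to Eising [4]. We use the version in which only $A$ is perturbed; see also [5]. Tsiamis and Pappas [6] use quantitative controllability to study the hardness of identification. Eising and Trentelman [7] decide structural properties for all systems consistent with noisy data. For noiseless experiments, Kang and You [8] show that deciding controllability needs the same excitation as identification. Our results show that the two kinds of task separate under random noise.

**System identification algorithms.** Moment estimators for partially measured autoregressions are well studied; see [9], [10] and their references. Pooling covariances over sessions that cover all pairs of coordinates appears, for example, in [11]. We claim no novelty for our first-stage estimator.

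**Analytical tools.** The perturbation step uses the relative eigenvalue argument of Veselić and Slapničar [12]. The idea that random perturbations act through an effective dimension appears in [13], [14]. Identity (8) below expresses the degree of the vector bundle of a linear system [15] as its total curvature. Combining such an area identity with the Cauchy–Schwarz inequality is familiar from Dolzhenko's estimates for scalar rational functions [16]. The lower bound uses the second-moment method for spiked alternatives, as in [17]. To our knowledge, Theorem 1 and the systems that attain it are new.

## II. Preliminaries & Problem Setup

### A. System & Measurement Model

We observe $K$ independent trajectories of
$$x_{k,t+1}=Ax_{k,t}+Bu_{k,t}+w_{k,t},\qquad y_{k,t}=C_k(x_{k,t}+\eta_{k,t}),\qquad x_{k,0}=0.$$
Here $x_{k,t}\in\mathbb R^r$, $u_{k,t}\in\mathbb R^m$ and $m\le r$. The vectors $u_{k,t},w_{k,t},\eta_{k,t}$ are independent centered Gaussians with covariances $\sigma_u^2I,\sigma_w^2I,\sigma_\eta^2I$. The measurement matrix $C_k=C_{\mathcal I_k}$ selects a set $\mathcal I_k$ of $\bar n$ coordinates, fixed in advance. The data are the inputs for $t\le T$ and the outputs for $t\le T+1$.

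**Assumption 1.** There are constants $\psi_A\ge1$, $\rho_A\in(0,1)$ and $\psi_B$ such that $\|B\|\le\psi_B$ and $\|A^t\|\le\psi_A\rho_A^{t-1}$ for all $t\ge0$.

**Assumption 2.** One of the following holds.

- *Input-driven mode:* $\sigma_u>0$, and $\sigma_r([B\ \ AB\ \cdots\ A^{d-1}B])\ge\sigma_G>0$ for a given integer $d$.
- *Passive mode:* $\bar n\ge2$, $\sigma_w>0$, and $\sigma_\eta$ is known. In this mode we set $d=1$.

The input-driven mode is the setting of [1]. Indeed, suppose the full controllability matrix has $r$-th singular value at least $2\sigma_G$. By Assumption 1 it can be truncated at a depth $d$ depending only on $\psi_A,\rho_A,\psi_B,\sigma_G$. The passive mode needs no controllability and allows $B=0$.

### B. The Sensor Allocation Problem

For $S\subsetneq[r]$, define the *margin*
$$\mu(A,S):=\min_{z\in\mathbb C}\sigma_{\min}\big((zI-A)J_S\big),$$
and set $\mu(A,[r])=\infty$. By the Hautus test, $(A,C_S)$ is observable if and only if $\mu(A,S)>0$. The margin is the least norm of a complex perturbation of $A$ that destroys observability.

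We use two elementary facts for $S\ne[r]$. The singular value in the definition is 1-Lipschitz in $z$ and in $A$. If $\|A\|\le\psi$, then $\mu(A,S)\le\psi$ and the minimum is attained in $|z|\le2\psi$.

Let $n_\gamma(A):=\min\{|S|:\mu(A,S)\ge\gamma\}$. A learner solves the *$(n,\gamma)$-allocation problem* if, for every admissible system, its output $\hat S$ has the following two properties with the prescribed probability:

1. The pair $(A,C_{\hat S})$ is observable.
2. If $n_\gamma(A)\le n$, then $|\hat S|\le n$.

### C. Overview of Our Solution

Stage one (Section III) produces an estimate whose error behaves like isotropic noise, up to a second-order term. Such noise moves the smallest singular value of a matrix mainly through the other singular values of comparable size. Stage two (Section IV) shows that the Hautus pencil has only $O(D_n(\gamma))$ of them. Section VI constructs systems that have this many and hides an unobservable direction among them.

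## III. Stage One: SYSID with Directional Error Bounds

### A. Rationale of the algorithm design

Write $\tilde x_{k,t}=x_{k,t}+\eta_{k,t}$. We correlate the state with an instrument $\zeta_{k,t}$ that is independent of $u_{k,t}$ and $w_{k,t}$. In the input-driven mode, $\zeta_{k,t}$ stacks $u_{k,t-1},\dots,u_{k,t-d}$. In the passive mode, $\zeta_{k,t}=\tilde x_{k,t}$. The matrices
$$\Gamma_h:=\frac1{T-d+1}\sum_{t=d}^T\mathbb E\big[x_{k,t+h}\zeta_{k,t}^\top\big],\qquad h\in\{0,1\},$$
satisfy $\Gamma_1=A\Gamma_0$. In the input-driven mode $\Gamma_0=\sigma_u^2[B\ \cdots\ A^{d-1}B]$. In the passive mode $\Gamma_0\succeq\sigma_w^2I$. In both cases $\sigma_r(\Gamma_0)\ge1/\kappa$.

### B. Algorithm

Let $\mathcal K_{ij}$ be the set of trajectories in which coordinate $i$ of $\tilde x$ and coordinate $j$ of $\zeta$ are both known. Set
$$N_{ij}:=(T-d+1)|\mathcal K_{ij}|,\qquad N:=\min_{i,j}N_{ij}.$$
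Thus $N$ counts samples per coordinate in the input-driven mode, and samples per pair of coordinates in the passive mode.

> **Algorithm 1: SYSID by pooled moments**
>
> 1. For $h\in\{0,1\}$, compute $[\hat\Gamma_h]_{ij}=N_{ij}^{-1}\sum_{k\in\mathcal K_{ij}}\sum_{t=d}^T[\tilde x_{k,t+h}]_i[\zeta_{k,t}]_j$.
> 2. In the passive mode, subtract $\sigma_\eta^2I$ from $\hat\Gamma_0$.
> 3. Output $\hat A=\hat\Gamma_1\hat\Gamma_0^\dagger$.

In the input-driven mode, the cyclic schedule of [1] covers every coordinate with $K=\lceil r/\bar n\rceil$ trajectories. In the passive mode, split $[r]$ into $\lceil r/\lfloor\bar n/2\rfloor\rceil$ blocks of size at most $\lfloor\bar n/2\rfloor$, and use one trajectory per pair of blocks. These schedules give
$$KT\le\kappa(r/\bar n)^\nu N,\tag{2}$$
where $\nu=1$ in the input-driven mode and $\nu=2$ in the passive mode.

### C. Theoretical Guarantee

**Lemma 1 (Directional Error Bound).** *Under Assumptions 1 and 2, there is a decomposition $\hat A-A=E+E'$ with the following properties whenever $\beta\ge1$ and $N\ge\kappa(r+\beta)$.*

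*(a) With probability at least $1-e^{-\beta}$,*
$$\|\hat A-A\|\le\kappa\sqrt{\frac{r+\beta}N},\qquad\|E'\|\le\kappa\,\frac{r+\beta}N.$$

*(b) For any deterministic Hermitian matrices $0\preceq W_1,W_2\preceq I_r$, with probability at least $1-e^{-\beta}$,*
$$\|W_1EW_2\|\le\kappa\sqrt{\frac{\|W_1\|_F^2+\|W_2\|_F^2+\beta}N}.$$

In part (b), the dimension $r$ is replaced by the effective number of directions that the weights retain. The proof is in Appendix I.

## IV. Stage Two: Sensor Allocation from Estimated Margins

> **Algorithm 2: Sensor allocation**
>
> 1. Receive $\hat A$, a budget $n$ and a margin $\gamma$.
> 2. Output a smallest set $\hat S$ with $1\le|\hat S|\le n$ and $\mu(\hat A,\hat S)\ge3\gamma/4$.
> 3. If there is no such set, output $[r]$.

We will run this algorithm at sample sizes where Lemma 1(a) only bounds $\|\hat A-A\|$ by order $\gamma\sqrt{r/D_n(\gamma)}$. This can be far larger than the threshold. Correctness rests on the following deterministic fact.

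**Theorem 1 (Few Singular Values Are Near the Margin).** *Let $\|A\|\le\psi$ and $|S|=n$ with $1\le n<r$. Suppose $\mu:=\mu(A,S)>0$. Then for every $|z_0|\le2\psi$,*
$$\sum_{i=1}^{r-n}\frac1{\sigma_i\big((z_0I-A)J_S\big)}\le\frac3\mu\sqrt{nr\log\frac{7\psi}\mu}.\tag{3}$$

The margin at $z_0$ alone gives only the bound $(r-n)/\mu$. The improvement uses the margin at every point of the complex plane.

**Theorem 2 (Sample Complexity of Allocation).** *Suppose Assumptions 1 and 2 hold. Let $1\le n<r$, $\gamma\in(0,1]$ and $\delta\in(0,1)$. If*
$$N\ge\kappa\Big(r+\frac{D_n(\gamma)+\log(1/\delta)}{\gamma^2}\Big),\tag{4}$$
*then with probability at least $1-\delta$,*
$$|\mu(\hat A,S)-\mu(A,S)|\le\gamma/4\qquad\text{for all }S\text{ with }1\le|S|\le n.\tag{5}$$
*On this event, the output of Algorithm 2 satisfies*
$$\mu(A,\hat S)\ge\gamma/2,\qquad\text{and}\qquad|\hat S|\le n_\gamma(A)\ \text{ whenever }n_\gamma(A)\le n.\tag{6}$$

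The proof shows that $r\le\kappa D_n(\gamma)/\gamma$ whenever $n_\gamma(A)\le n$. The first term in (4) is then redundant. Since (5) is uniform in $S$, it also certifies allocations proposed by any heuristic that uses the same data.

To compare with [1], let $O(C)$ be the observability matrix with block rows $C,CA,\dots,CA^{r-1}$.

**Lemma 2 (Comparison with the Observability Matrix).** *Under Assumption 1, for $1\le|S|<r$,*
$$\sigma_{\min}(O(C_S))\le\min\Big\{\kappa\,\mu(A,S),\ \frac{\psi_A}{1-\rho_A}\rho_A^{\,r/|S|-2}\Big\}.$$

Exponential bounds of the second kind are known for Gramians [18]. We include a proof in Appendix I.

Theorem 2 of [1] asks for more than $\max\{16\sigma_O^{-4},r^2\}\ge4r/\sigma_O^2$ samples per coordinate. Here $\sigma_O$ is the least nonzero singular value of $O(C)$ over all measurement matrices $C$. By Lemma 2, this requirement is exponential in $r/n^*$ for every system. The same lemma gives $n_\gamma(A)=n^*$ at $\gamma=\sigma_O/\kappa$. Thus, even in the parametrization of [1], Theorem 2 returns exactly $n^*$ sensors from order $D_{n^*}(\gamma)/\sigma_O^2$ samples per coordinate.

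## V. Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

We show that the pseudoinverse of the pencil fails to be holomorphic only by a term of rank at most $n$ (*Step 1*). We compute the total size of this term (*Step 2*). We then recover the pseudoinverse from it (*Step 3*).

*Step 1.* Write $J=J_S$ and
$$M=(zI-A)J,\qquad H=M^*M,\qquad R=H^{-1}M^*,\qquad\Pi=I-MR.$$
Since $\mu>0$, these are smooth functions of $z\in\mathbb C$. The matrix $\Pi$ is an orthogonal projection of rank $n$. The left side of (3) equals $\|R(z_0)\|_*$.

Let $\bar\partial=\partial/\partial\bar z$. From $\bar\partial M=0$ and $\bar\partial M^*=J^\top$ we get
$$\bar\partial R=-H^{-1}J^\top MH^{-1}M^*+H^{-1}J^\top=H^{-1}J^\top\Pi.$$
Define $\chi(z):=\|H^{-1/2}J^\top\Pi\|_F^2$, and note that $\chi\le n/\mu^2$. Since $\bar\partial R$ has rank at most $n$,
$$\|\bar\partial R(z)\|_*\le\sqrt n\,\|\bar\partial R(z)\|_F\le\frac{\sqrt{n\chi(z)}}{\sigma_{\min}(M(z))}\le\frac n{\mu^2}.\tag{7}$$

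*Step 2.* We have $\chi=\operatorname{tr}(H^{-1}J^\top\Pi J)=\bar\partial\operatorname{tr}(RJ)$. As $|z|\to\infty$, $R(z)=J^\top/z+O(|z|^{-2})$. Write $d^2z$ for area measure. Stokes' theorem gives
$$\int_{\mathbb C}\chi\,d^2z=\lim_{\varrho\to\infty}\frac1{2\mathrm i}\oint_{|z|=\varrho}\operatorname{tr}(RJ)\,dz=\pi(r-n).\tag{8}$$

*Step 3.* The Cauchy–Pompeiu formula states that, for $\varrho>|z_0|$,
$$R(z_0)=\frac1{2\pi\mathrm i}\oint_{|z|=\varrho}\frac{R(z)}{z-z_0}\,dz-\frac1\pi\int_{|z|<\varrho}\frac{\bar\partial R(z)}{z-z_0}\,d^2z.$$
The contour integral tends to zero as $\varrho\to\infty$. Hence
$$\|R(z_0)\|_*\le\frac1\pi\int_{\mathbb C}\frac{\|\bar\partial R(z)\|_*}{|z-z_0|}\,d^2z.$$
By (7), the disc $|z-z_0|\le\mu$ contributes at most $2n/\mu$.

For $|z-z_0|\ge6\psi$ we have $\sigma_{\min}(M(z))\ge|z|-\psi\ge|z-z_0|/2$. Elsewhere we use $\sigma_{\min}(M(z))\ge\mu$. Since $\mu\le\psi$,
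$$\int_{|z-z_0|>\mu}\frac{d^2z}{\sigma_{\min}(M(z))^2|z-z_0|^2}\le\frac{2\pi}{\mu^2}\log\frac{6\psi}\mu+\frac{2\pi}{18\psi^2}\le\frac{2\pi}{\mu^2}\log\frac{7\psi}\mu.$$
Combining this with (7), (8) and the Cauchy–Schwarz inequality gives
$$\|R(z_0)\|_*\le\frac{2n}\mu+\frac1\mu\sqrt{2nr\log\frac{7\psi}\mu}.$$
This implies (3), because $n\le\sqrt{nr}$ and $2/\sqrt{\log7}+\sqrt2<3$. ∎

### B. Proof of Theorem 2

Statement (6) follows directly from (5) and the threshold $3\gamma/4$. To prove (5), put $\epsilon=\gamma/4$ and $D=D_n(\epsilon)$. Then $n\le\sqrt{nr}\le D\le2D_n(\gamma)$.

We work on the event of Lemma 1(a) with $\beta=\log(3/\delta)$. On it, $\|A\|$ and $\|\hat A\|$ are at most $\psi:=\psi_A+1$. If $D=r$, this event gives $\|\hat A-A\|\le\epsilon$, and (5) follows. So assume $D=\sqrt{nr\log(e/\epsilon)}<r$.

Theorem 1 says nothing about allocations that are unobservable for the true system, and these are the ones we must reject. We therefore choose a separate scale for each pencil, at which the noise is small. We then show that a large scale would contradict Theorem 1 for $\hat A$.

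*Step 1: An effective dimension.* Let $1\le|S|\le n$, $|z|\le2\psi$ and $\|A'\|\le\psi$. Define
$$\mathcal N_{A'}(\tau):=|S|+2\sum_i\frac\tau{\sigma_i((zI-A')J_S)+\tau}.$$
Suppose $\mu(A',S)\ge\tau_0\ge\epsilon$. Theorem 1 bounds the sum of the reciprocal singular values by $3\sqrt{\log(7\psi)}\,D/\tau_0$. With $\Lambda:=2+12\sqrt{\log(7\psi)}$, it follows that
$$\mathcal N_{A'}(\tau)\le\frac\Lambda2\cdot\frac{D\tau}{\tau_0}\quad\text{for all }\tau\ge\tau_0,\qquad\text{and}\qquad r\le\frac{\kappa D}\epsilon.\tag{9}$$
For the second inequality, take $z=0$, where all $r-|S|$ singular values are at most $\psi$.

*Step 2: One event for all pencils.* For each $S$, let $\mathcal Z_S$ consist of an $\epsilon/2$-net of the disc $|z|\le2\psi$ and a point $z_S$ attaining $\mu(A,S)$. We can take the total number of pairs $(S,z)$ to be at most $(er/n)^n(c\psi/\epsilon)^2$. Its logarithm is at most $\kappa D$, for two reasons: $n\log(er/n)\le2\sqrt{nr}$, and $D<r$ implies $\log(e/\epsilon)\le D$.

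Fix a pair. Write $M=(zI-A)J_S$ and $\tau_0=\max\{\mu(A,S),\epsilon\}$. Let $\tau$ be the least number in $[\tau_0,\infty)$ such that
$$\mathcal N_A(\tau)\le\Lambda D\tau/\tau_0.\tag{10}$$
It exists because $\mathcal N_A$ is bounded and continuous. Either $\tau=\tau_0$ or (10) is an equality. Define the deterministic weights
$$W_1=\sqrt\tau\,\big((MM^*)^{1/2}+\tau I\big)^{-1/2},\qquad W_2=\sqrt\tau\,\big((M^*M)^{1/2}+\tau I\big)^{-1/2}.$$
They satisfy $\|W_1\|_F^2+\|W_2\|_F^2=\mathcal N_A(\tau)$.

Apply Lemma 1(b) to $W_1$ and $J_SW_2J_S^\top$, and take a union bound. By (4), with probability at least $1-\delta/3$, every pair satisfies
$$\|W_1EJ_SW_2\|\le\kappa\sqrt{\frac{D\tau/\tau_0+\log(3/\delta)}N}\le\frac\epsilon8\cdot\frac\tau{\tau_0}.\tag{11}$$

*Step 3: Relative perturbation.* Fix $S$, and write $\mu=\mu(A,S)$ and $\hat\mu=\mu(\hat A,S)$. If both are at most $\epsilon$, there is nothing to prove. Otherwise (9) applies to $A$ or to $\hat A$ and gives $r\le\kappa D/\epsilon$. Lemma 1(a) and (4) then give $\|E'\|\le\epsilon/8$.

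Fix $z\in\mathcal Z_S$. Put $\hat M=(zI-\hat A)J_S$ and $\theta=\epsilon/(4\tau_0)\le1/4$. By (11),
$$\|W_1(\hat M-M)W_2\|\le\theta\tau.$$
Let $\mathcal M=\begin{bmatrix}0&M\\M^*&0\end{bmatrix}$, and define $\hat{\mathcal M}$ likewise. Since $\operatorname{diag}(W_1,W_2)^{-2}=(|\mathcal M|+\tau I)/\tau$, the last bound is equivalent to
$$\mathcal M-\theta(|\mathcal M|+\tau I)\preceq\hat{\mathcal M}\preceq\mathcal M+\theta(|\mathcal M|+\tau I).$$
Both functions $\lambda\mapsto\lambda\pm\theta(|\lambda|+\tau)$ are increasing. Weyl's monotonicity principle therefore gives
$$|\sigma_i(\hat M)-\sigma_i(M)|\le\theta\big(\sigma_i(M)+\tau\big)\quad\text{for all }i.\tag{12}$$

*Step 4: The scale equals $\tau_0$.* If $\mu\ge\epsilon$, then (9) for $A$ shows that $\tau=\tau_0$. Otherwise $\hat\mu>\epsilon=\tau_0$. In that case (12), followed by (9) for $\hat A$, gives
$$\mathcal N_A(\tau)\le(1+\theta)\,\mathcal N_{\hat A}(\tau)\le\tfrac58\Lambda D\tau/\tau_0.$$
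Thus (10) is strict, and again $\tau=\tau_0$.

We now have $\theta\tau=\epsilon/4$ and $\theta\mu\le\epsilon/4$. At $z_S$, inequality (12) gives $\hat\mu\le\mu+\epsilon/2$. At every net point it gives
$$\sigma_{\min}(\hat M)\ge(1-\theta)\mu-\epsilon/4\ge\mu-\epsilon/2.$$
Lipschitz continuity in $z$ yields $\hat\mu\ge\mu-\epsilon$. This proves (5). ∎

## VI. A Matching Lower Bound

The lower bound holds even when $B$ is known. It also covers learners that may exceed the sensor budget.

**Theorem 3 (Minimax Lower Bound).** *There are absolute constants $c_0,c_1>0$ with the following property. Let $\sigma_u=\sigma_w=1$ and $\sigma_\eta\ge0$. Let either $B=I_r$ and $\nu=1$, or $B=0$ and $\nu=2$. Let $1\le n\le r/2$ and $0<\gamma\le c_0r^{-4}$, and let $q$ be an integer with $1\le q\le1+D_n(\gamma)/64$.*

*Fix any measurement matrices with $\bar n$ sensors each. Suppose that for every $A$ with $\|A\|\le1/2$, with probability at least $2/3$, a learner outputs an observable allocation that has fewer than $n+q$ sensors if $n_\gamma(A)\le n$. Then*
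$$KT\ge c_1\Big(\frac r{\bar n}\Big)^\nu\frac{D_n(\gamma)}{q^2\gamma^2}.\tag{13}$$

The case $q=1$, together with (2) and Theorem 2, proves (1). For fixed $n$ and large $r$, allowing $(1+\log r)n$ sensors as in [1] can save at most a factor $O(\log^2r)$ in data.

### A. Delay Lines with Many Weak Links

The hard systems are delay lines with one sensor at the end. A delay line can contain many links whose weights are as small as its margin, up to a constant.

**Lemma 3.** *Let $p\ge2$ and $\ell\ge3$ be integers, and let $\mathcal P=\{1,1+\ell,1+2\ell,\dots\}\cap[p-1]$. There is a matrix $Q\in\mathbb R^{p\times p}$, nonzero only in the entries $Q_{j+1,j}$, such that*
$$Q_{j+1,j}=1\ \text{ for }j\in\mathcal P,\qquad\mu(Q,\{p\})\ge\frac1{24},\qquad\|Q\|\le\big(\ell e^{p/\ell^2}\big)^{3/2}.$$

The next lemma measures what a schedule reveals about each entry of $A$. Write $B=\iota I_r$ with $\iota\in\{0,1\}$, and define
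$$\omega_{ij}:=T\sum_{k=1}^K\mathbf 1\{i\in\mathcal I_k\}\big(\iota+\mathbf 1\{j\in\mathcal I_k\}\big).$$

**Lemma 4.** *Let $\sigma_u=\sigma_w=1$ and $\sigma_\eta=0$. Suppose $A_0$, $A_0+X$ and $A_0+X'$ have norm at most $\alpha$, where $\alpha$ is below a sufficiently small absolute constant. Let $L$ and $L'$ be the likelihood ratios of the data under $A_0+X$ and $A_0+X'$ with respect to $A_0$. Then*
$$\mathbb E_{A_0}[LL']\le\exp\Big(\sum_{i,j}\omega_{ij}X_{ij}X'_{ij}+c\,\alpha KT\|X\|_F\|X'\|_F\Big).$$

Both lemmas are proved in Appendix II.

### B. Proof of Theorem 3

A learner can add measurement noise itself, so we may take $\sigma_\eta=0$. Write $D=D_n(\gamma)$ and $\tilde\gamma=24\gamma$. Suppose that (13) fails.

*Step 1: A system for which $n$ sensors suffice.* Let $\ell=\lceil7r/D\rceil$, so that $7\le\ell\le8r/D\le8\sqrt r$. Split the coordinates into $n$ lines of lengths $\lfloor r/n\rfloor$ or $\lceil r/n\rceil$. Let $A_0$ be $\tilde\gamma$ times the direct sum of the corresponding matrices from Lemma 3. The $n$ endpoints have margin at least $\gamma$, so $n_\gamma(A_0)\le n$.

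Each length $p$ is at most $2r/n$, and $\ell^2\ge49r/(n\log(e/\gamma))$. Hence $3p/(2\ell^2)\le\frac1{16}\log(e/\gamma)$, and
$$\alpha:=\|A_0\|+\tilde\gamma\le c\,r^{3/4}\gamma^{15/16}\le c\,c_0^{15/16}r^{-3}.\tag{14}$$
Choose $c_0$ so that Lemma 4 applies and $\alpha\le r^{-3}\le1/2$.

Call the links indexed by $\mathcal P$ *weak*. Weak link $a$ has a tail $j_a$ and a head $i_a$, with $A_0e_{j_a}=\tilde\gamma e_{i_a}$. All heads and tails are distinct. There are at least $(r-n)/\ell\ge D/16$ weak links. By the condition on $q$, there are at least $2q-1$ of them. We can therefore form $2q-1$ disjoint groups of weak links with a common size $g\ge D/(64q)$.

*Step 2: Avoiding the well-measured entries.* The average of $\omega_{ij}$ over $i\ne j$ is at most
$$\bar\omega:=2KT(\bar n/r)^\nu.$$
Under a uniformly random relabeling of the coordinates, each $(i_a,j_b)$ is a uniform pair of distinct coordinates. So we can fix a labeling for which the mean of $\omega_{i_aj_b}$, over ordered pairs $(a,b)$ in a common group, is at most $\bar\omega$. At least $q$ groups then have mean at most $2\bar\omega$. Keep $q$ of them.

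In each kept group, at most a quarter of the ordered pairs have $\omega_{i_aj_b}>8\bar\omega$. Form the symmetric $g\times g$ zero-one matrix whose $(a,b)$ entry is one exactly when $\omega_{i_aj_b}$ and $\omega_{i_bj_a}$ are both at most $8\bar\omega$. At least half of its entries are ones. Its largest eigenvalue, which equals its norm, is therefore at least $g/2$. Divide the matrix by this eigenvalue.

Let $\Theta$ be the direct sum of these $q$ normalized matrices. It has norm one, its entries lie in $[0,2/g]$, and it has the eigenvalue one with multiplicity at least $q$.

*Step 3: Systems that need $n+q$ sensors.* For $s\in\{\pm1\}^{qg}$, define
$$X_s=-\tilde\gamma\sum_{a,b}s_as_b\Theta_{ab}\,e_{i_a}e_{j_b}^\top,\qquad A_s=A_0+X_s.$$
Then $\|A_s\|\le\alpha$ and $\|X_s\|_F^2\le4q\tilde\gamma^2$. If $\Theta f=f$, then
$$A_s\sum_bs_bf_be_{j_b}=\tilde\gamma\sum_as_a(f-\Theta f)_a\,e_{i_a}=0.$$
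The basis vectors of the $n$ endpoints also lie in $\ker A_s$, and no endpoint is a tail. Thus $\dim\ker A_s\ge n+q$. Every observable allocation for $A_s$ has at least $n+q$ sensors.

*Step 4: The two cases cannot be distinguished.* Let $P_0$ be the law of the data under $A_0$. Let $P_1$ be the mixture of the laws under $A_s$, with $s$ uniform. For independent uniform $s,s'$, the signs $\varepsilon_a=s_as'_a$ are independent and uniform, and
$$\sum_{i,j}\omega_{ij}[X_s]_{ij}[X_{s'}]_{ij}=\tilde\gamma^2\sum_{a,b}\omega_{i_aj_b}\Theta_{ab}^2\,\varepsilon_a\varepsilon_b.$$
The coefficients vanish between groups. Within a group they lie in $[0,\lambda/g]$, where $\lambda:=32\tilde\gamma^2\bar\omega/g$.

All mixed moments of the $\varepsilon_a$ are nonnegative. Expanding the exponential shows that raising each within-group coefficient to $\lambda/g$ can only increase its expectation. For a standard Gaussian $G$ and $\lambda<1/2$,
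$$\mathbb E\exp\Big(\frac\lambda g\Big(\sum_{a=1}^g\varepsilon_a\Big)^2\Big)=\mathbb E\cosh^g\Big(\sqrt{2\lambda/g}\,G\Big)\le\mathbb Ee^{\lambda G^2}=(1-2\lambda)^{-1/2}.$$
Lemma 4 now gives
$$1+\chi^2(P_1\|P_0)\le(1-2\lambda)^{-q/2}\exp\big(c\,\alpha KTq\gamma^2\big).$$
Since (13) fails, $q\lambda\le c\,c_1$. Moreover $\alpha KTq\gamma^2\le c_1\alpha r^3\le c_1$. For $c_1$ small enough, we get $\chi^2(P_1\|P_0)\le1/4$. The total variation distance is then at most $1/4$.

However, the event $\{|\hat S|<n+q\}$ has probability at least $2/3$ under $P_0$ and at most $1/3$ under $P_1$. This is a contradiction. ∎

The matrix $A_0$ also shows that Theorem 1 is sharp. Its margin lies in $[\gamma,24\gamma]$, and at $z=0$ its pencil has at least $D/16$ singular values equal to $24\gamma$. For $n\log(e/\gamma)\le r$, this attains (3) with $\psi=1$ up to a constant.

## VII. Examples

**Model 1: a uniform delay line.** Let $Ae_j=e_{j+1}/2$ for $j<r$, $Ae_r=0$, and $B=I$. The recursions in the proof of Lemma 3, with constant weights $1/2$, give $\mu(A,\{r\})\ge1/(2r)$. On the other hand, $\sigma_{\min}(O(e_r^\top))=2^{1-r}$. The guarantee of [1] therefore asks for more than $16^r$ samples per coordinate. Identification to accuracy of order $1/r$ asks for order $r^3$. Theorem 2 finds the single sensor with $O(r^{5/2}\sqrt{\log r})$.

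**Model 2: one sensor and no inputs.** The condition $\bar n\ge2$ in the passive mode is necessary. Let $r=2p$ with $p\ge2$, and let $B=0$. Let $A$ consist of two uniform delay lines of length $p$, so that two sensors give margin at least $1/r$. Define $A'e_j=(e_{j+1}+e_{p+j+1})/2$ for $j<p$, with all other columns zero. Then $A'$ has rank $p-1$ and needs at least $p+1$ sensors.

Under both systems, each of the coordinates $j$ and $p+j$ is a sequence of independent Gaussians, with variance $\sigma_w^2\sum_{0\le h<\min\{t,j\}}4^{-h}$ at time $t$. No number of single-sensor trajectories can distinguish the two systems.

## VIII. Conclusions

An observable sensor allocation can be learned before the system is known to the accuracy of its margin. Up to a logarithm, the relevant dimension is the geometric mean of the number of states and the number of allocated sensors. Delay lines with many weak links show that both the geometric mean and the logarithm are necessary.

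Three questions remain open. The lower bound is proved only for $\gamma\le c_0r^{-4}$, and the rate may be smaller for large margins. It assumes Gaussian inputs and a schedule fixed in advance, so randomized or adaptive experiments may do better. Finally, we do not know whether a polynomial-time algorithm can attain the same sample complexity with $O(n\log r)$ sensors when $n$ grows.

## Appendix I: Proofs for Sections III and IV

**Proof of Lemma 1.** Write $\phi(\beta)=\sqrt{\beta/N}+\beta/N$, and note that $\mathbb E\hat\Gamma_h=\Gamma_h$. We use the Hanson–Wright inequality [19]: for a standard Gaussian vector $\xi$ and a real square matrix $\Phi$,
$$\mathbb P\Big(|\xi^\top\Phi\xi-\operatorname{tr}\Phi|>c\big(\|\Phi\|_F\sqrt\beta+\|\Phi\|\beta\big)\Big)\le2e^{-\beta}.$$

*Step 1: Fixed subspaces.* Fix real unit vectors $f,v$. Let $Y$ stack all $\tilde x_{k,t+h}$ and let $Z$ stack all $\zeta_{k,t}$, for $k\in[K]$ and $d\le t\le T$. Then $f^\top(\hat\Gamma_h-\Gamma_h)v$ is the centered version of $Y^\top WZ$. Here $W$ is block diagonal, and its $(k,t)$ block has entries $f_iv_j\mathbf 1\{k\in\mathcal K_{ij}\}/N_{ij}$. Thus
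$$\|W\|_F^2=\sum_{i,j}\frac{f_i^2v_j^2}{N_{ij}}\le\frac1N,\qquad\|W\|\le\frac1N.$$
The second bound holds because each block has Frobenius norm at most $1/N$.

Both $Y$ and $Z$ are linear images of one standard Gaussian vector. By Young's convolution inequality, the two maps have norm at most
$$\sqrt d\,\sigma_u+\sigma_\eta+(\sigma_u\psi_B+\sigma_w)\sum_{t\ge0}\|A^t\|\le\kappa.$$
Hence $|f^\top(\hat\Gamma_h-\Gamma_h)v|\le\kappa\phi(\beta)$ with probability at least $1-2e^{-\beta}$.

For complex unit vectors, split into real and imaginary parts. The unit sphere of a complex subspace $U$ has a $1/4$-net of size at most $9^{2\dim U}$. An operator norm is at most twice the maximum of the corresponding form over two such nets. Therefore, for fixed complex subspaces $U,V$ with orthogonal projections $P_U,P_V$, and for $\beta\ge1$,
$$\mathbb P\Big(\|P_U(\hat\Gamma_h-\Gamma_h)P_V\|>\kappa\,\phi(\dim U+\dim V+\beta)\Big)\le e^{-\beta}.\tag{15}$$

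*Step 2: Part (a).* Define
$$F=\hat\Gamma_1-A\hat\Gamma_0=(\hat\Gamma_1-\Gamma_1)-A(\hat\Gamma_0-\Gamma_0),\qquad E=F\Gamma_0^\dagger,\qquad E'=\hat A-A-E.$$
The instrument has dimension at most $dr$. By (15), with probability at least $1-e^{-\beta}$, both $\|F\|$ and $\|\hat\Gamma_0-\Gamma_0\|$ are at most $\kappa\sqrt{(r+\beta)/N}$. On this event $\sigma_r(\hat\Gamma_0)\ge\sigma_r(\Gamma_0)/2$. Therefore
$$\hat A-A=F\hat\Gamma_0^\dagger,\qquad E'=F(\hat\Gamma_0^\dagger-\Gamma_0^\dagger).$$
For matrices of equal rank, Wedin's bound [20, Theorem 4.1] gives
$$\|\hat\Gamma_0^\dagger-\Gamma_0^\dagger\|\le2\|\hat\Gamma_0^\dagger\|\,\|\Gamma_0^\dagger\|\,\|\hat\Gamma_0-\Gamma_0\|.$$
Part (a) follows.

*Step 3: Part (b).* Apply (15) with left subspaces $U$ and $A^\top U$, and right subspace $\Gamma_0^\dagger V$. This shows that (15) also holds for $E$.

For $j\ge0$, let $P_j$ and $P'_j$ be the spectral projections of $W_1^2$ and $W_2^2$ for the interval $(2^{-j-1},2^{-j}]$. Their ranks $k_j,k'_j$ satisfy
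$$\sum_j2^{-j}k_j\le2\|W_1\|_F^2,\qquad\sum_j2^{-j}k'_j\le2\|W_2\|_F^2.$$
Apply the bound for $E$ to each pair $(P_j,P'_l)$, with tail parameter $\beta+j+l+1$. The failure probabilities sum to less than $e^{-\beta}$. Since $\phi$ is subadditive and $k_j+k'_l+\beta\le2N$, we obtain
$$\|W_1EW_2\|^2\le\sum_{j,l}2^{-j-l}\|P_jEP'_l\|^2\le\frac\kappa N\sum_{j,l}2^{-j-l}\big(k_j+k'_l+\beta+(j+l+1)^2\big).$$
The last sum is at most $c(\|W_1\|_F^2+\|W_2\|_F^2+\beta)$. ∎

**Proof of Lemma 2.** Write $C=C_S$. Choose $z$ and a unit vector $v\in\ker C$ such that $f=(A-zI)v$ has norm $\mu(A,S)$. Let $\rho=(1+\rho_A)/2$.

If $|z|\ge\rho$, the Neumann series gives $\|(zI-A)^{-1}\|\le\kappa$. Then $\mu(A,S)\ge1/\kappa$, while $\|O(C)\|\le\kappa$. If $|z|<\rho$, the identity $CA^tv=\sum_{j<t}z^{t-1-j}CA^jf$ gives
$$\|O(C)v\|\le\frac{\|f\|}{1-\rho}\sum_{j\ge0}\|A^j\|\le\kappa\,\mu(A,S).$$
This proves the first bound in both cases.

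For the second bound, let $j=\lceil r/|S|\rceil-1$. Since $j|S|<r$, some unit vector $v$ satisfies $CA^tv=0$ for all $t<j$. Hence
$$\|O(C)v\|\le\sum_{t\ge j}\psi_A\rho_A^{t-1}\le\frac{\psi_A}{1-\rho_A}\rho_A^{\,r/|S|-2}.\qquad∎$$

## Appendix II: Proofs for Section VI

**Proof of Lemma 3.** We start from a line with slowly increasing weights, whose pencil has a localized left inverse. We then create the weak links by a diagonal change of coordinates.

*Step 1.* Let $b_j=\ell e^{j/\ell^2}$. Define $Q^0e_j=b_je_{j+1}$ for $j<p$ and $Q^0e_p=0$. Suppose $v_p=0$ and $f=(zI-Q^0)v$. Fix $j<p$. Solving forward from the first coordinate, or backward from the last, gives
$$v_j=\sum_{i\le j}\frac{f_i}z\prod_{l=i}^{j-1}\frac{b_l}z\quad(z\ne0),\qquad v_j=-\sum_{i>j}\frac{f_i}{b_j}\prod_{l=j+1}^{i-1}\frac z{b_l}.$$
Use the first formula when $|z|\ge b_j$ and the second otherwise. In either case, the factor with index $l$ has modulus at most $e^{-|l-j|/\ell^2}$. Writing $h=|i-j|$, we get, for every $z$,
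$$|v_j|\le\frac1{b_j}\sum_ie^{-h(h-1)/(2\ell^2)}|f_i|.\tag{16}$$

*Step 2.* For $j\in\mathcal P$, set $\pi_j=\sqrt{b_j}$ and $\pi_{j+1}=1/\sqrt{b_j}$. Set all other $\pi_j$ equal to one. Let
$$Q=\operatorname{diag}(\pi)\,Q^0\operatorname{diag}(\pi)^{-1}.$$
Its entries $Q_{j+1,j}=b_j\pi_{j+1}/\pi_j$ equal one on $\mathcal P$. Since $\ell\ge3$, they are all at most $b_p^{3/2}$. This proves the norm bound.

Let $a_j=1$ for $j\in\mathcal P$ and $a_j=\ell^{-1/2}$ otherwise. Define $a'_i$ in the same way from the set $\mathcal P+1$. Since $b_j\ge\ell$ and $b_j$ is increasing,
$$\pi_j\le a_j\sqrt{b_j},\qquad1/\pi_i\le a'_i\sqrt{b_i}.$$
Now suppose $v_p=0$ and $f=(zI-Q)v$. Apply (16) to the rescaled vectors, and use $\sqrt{b_i/b_j}\le e^{h/(2\ell^2)}$. This gives
$$|v_j|\le a_j\sum_ia'_i\,e^{-(h^2-2h)/(2\ell^2)}|f_i|\le4a_j\sum_ia'_i\,e^{-h/\ell}|f_i|.$$
The last step uses $u^2/2-u/2\ge u-9/8$ with $u=h/\ell$, and $e^{9/8}<4$.

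*Step 3.* The points of $\mathcal P$ are $\ell$ apart, so for every $j$,
$$\sum_i(a'_i)^2e^{-|i-j|/\ell}\le\frac{2\ell+1}\ell+\frac2{1-e^{-1}}<6.$$
The same bound holds with $a$ in place of $a'$. By the Cauchy–Schwarz inequality,
$$\|v\|^2\le16\cdot6\sum_{i,j}a_j^2e^{-|i-j|/\ell}|f_i|^2\le24^2\|f\|^2.$$
Hence $\mu(Q,\{p\})\ge1/24$. ∎

**Proof of Lemma 4.** Write $O_F(\epsilon)$ for a matrix of Frobenius norm at most $c\epsilon$.

*Step 1: The covariance of the data.* The data are equivalent to the centered Gaussian vector with blocks
$$\big(u_{k,t},\ C_k(x_{k,t+1}-\iota u_{k,t})\big),\qquad k\in[K],\ 0\le t\le T.$$
This vector equals $\Phi(A)\xi$, where $\xi$ stacks all $u_{k,t}$ and $w_{k,t}$, and
$$\Phi(A)=\Phi_0+\sum_{j\ge1}\Phi_j(A^j).$$
Here $\Phi_0\xi$ has blocks $(u_{k,t},C_kw_{k,t})$. The vector $\Phi_j(Z)\xi$ has blocks $(0,C_kZ(\iota u_{k,t-j}+w_{k,t-j}))$ for $t\ge j$, and zero blocks otherwise. Each $\Phi_j$ is linear in $Z$, and
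$$\Phi_0\Phi_0^\top=I,\qquad\|\Phi_j(Z)\|\le\sqrt2\|Z\|,\qquad\|\Phi_j(Z)\|_F\le\sqrt{2KT}\|Z\|_F.$$

Put $f_X=\sqrt{KT}\|X\|_F$. Since $\|(A_0+X)^j-A_0^j\|_F\le j\alpha^{j-1}\|X\|_F$,
$$\Phi(A_0+X)-\Phi(A_0)=\Phi_1(X)+O_F(\alpha f_X).$$
Also $\|\Phi(A)-\Phi_0\|\le c\alpha$ whenever $\|A\|\le\alpha$. So the covariance $\Sigma(A)=\Phi(A)\Phi(A)^\top$ is within $c\alpha$ of $I$ in operator norm, and
$$\Delta:=\Sigma(A_0)^{-1/2}\Sigma(A_0+X)\Sigma(A_0)^{-1/2}-I=\mathcal L(X)+O_F(\alpha f_X),$$
where $\mathcal L(X)=\Phi_1(X)\Phi_0^\top+\Phi_0\Phi_1(X)^\top$. Moreover $\|\Delta\|\le c\alpha$, and both $\|\mathcal L(X)\|_F$ and $\|\Delta\|_F$ are at most $cf_X$. Define $\Delta'$ in the same way from $X'$.

*Step 2: The leading term.* For each trajectory, $\Phi_1(X)\Phi_0^\top$ is supported on the first block subdiagonal in time. Each of its $T$ blocks there consists of $[\iota C_kX\ \ C_kXC_k^\top]$ and zero rows. Therefore
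$$\tfrac12\operatorname{tr}\big(\mathcal L(X)\mathcal L(X')\big)=\sum_{i,j}\omega_{ij}X_{ij}X'_{ij}.$$

*Step 3: The Gaussian integral.* After whitening by $\Sigma(A_0)$, direct integration gives
$$\mathbb E_{A_0}[LL']=\det\Big((I+\Delta)\big[(I+\Delta)^{-1}+(I+\Delta')^{-1}-I\big](I+\Delta')\Big)^{-1/2}=\det(I-\Delta\Delta')^{-1/2}.$$
For small $\alpha$ we have $\|\Delta\Delta'\|\le1/2$. The power series of the logarithm then gives
$$\log\mathbb E_{A_0}[LL']\le\tfrac12\operatorname{tr}(\Delta\Delta')+c\|\Delta\Delta'\|_F^2.$$
The last term is at most $c\|\Delta\|\|\Delta'\|\|\Delta\|_F\|\Delta'\|_F\le c\alpha^2f_Xf_{X'}$. By Step 1, $\operatorname{tr}(\Delta\Delta')$ differs from $\operatorname{tr}(\mathcal L(X)\mathcal L(X'))$ by at most $c\alpha f_Xf_{X'}$. Step 2 completes the proof. ∎

## References

[1] Y. Zhang, D. Cansever, and N. Li, "Provably efficient sensor allocation for unknown high-dimensional systems with limited sensing," arXiv:2605.16584, 2026.

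[2] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

[3] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, 2014.

[4] R. Eising, "Between controllable and uncontrollable," *Systems Control Lett.*, 1984.

[5] G. Bianchin, P. Frasca, A. Gasparri, and F. Pasqualetti, "The observability radius of networks," *IEEE Trans. Autom. Control*, 2017.

[6] A. Tsiamis and G. J. Pappas, "Linear systems can be hard to learn," arXiv:2104.01120, 2021.

[7] J. Eising and H. L. Trentelman, "Informativity of noisy data for structural properties of linear systems," arXiv:2010.15564, 2020.

[8] S. Kang and K. You, "Minimum input design for direct data-driven property identification of unknown linear systems," arXiv:2208.13454, 2022.

[9] M. Rao, T. Javidi, Y. C. Eldar, and A. Goldsmith, "Estimation in autoregressive processes with partial observations," *ICASSP*, 2017.

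[10] A. K. Ruwanpathirana, H. Tyagi, and S. G. W. Wang, "Learning structured linear dynamical systems from missing observations," arXiv:2610.11869, 2026.

[11] Q. Simeon, "Which partial recordings identify a neural circuit? Coverage conditions and a pooled-covariance estimator," arXiv:2603.18497, 2026.

[12] K. Veselić and I. Slapničar, "Floating-point perturbations of Hermitian matrices," *Linear Algebra Appl.*, 1993.

[13] S. O'Rourke, V. Vu, and K. Wang, "Random perturbation of low rank matrices: Improving classical bounds," arXiv:1311.2657, 2013.

[14] M. Jirak and M. Wahl, "Relative perturbation bounds with applications to empirical covariance operators," *Adv. Math.*, 2023.

[15] C. Martin and R. Hermann, "Applications of algebraic geometry to systems theory: The McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants," *SIAM J. Control Optim.*, 1978.

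[16] E. P. Dolzhenko, "Rational approximations and boundary properties of analytic functions," *Mat. Sb.*, 1966.

[17] T. T. Cai, Z. Ma, and Y. Wu, "Optimal estimation and rank detection for sparse spiked covariance matrices," *Probab. Theory Related Fields*, 2015.

[18] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, 2014.

[19] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, 2013.

[20] P.-Å. Wedin, "Perturbation theory for pseudo-inverses," *BIT*, 1973.
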